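# A POLYNOMIAL BOUND ON THE ITERATIONS OF SHIAU'S SCHEME FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shiau's scheme for a feasible linear complementarity problem of order $n$ decreases $f(x)=x^T(Mx+q)$ by line searches toward feasible points that satisfy a single cut. We show that if the cuts have depth at least $\theta\in(0,1]$, then $f(x^k)\to0$, even for unbounded search points. If also $f\le F$ at the initial point and the search points, then $f(x^k)\le F\exp(1-\theta\sqrt{k/(175n)})$. Capping the stepsize at $1/2$ improves this to $F\exp(1-\theta^2k/(175n))$. For arbitrary search points, both exponents are sharp up to constant factors.

It follows that the simplex-based method LCP-ILP solves a feasible integer problem of length $L$ in $O(nL^2)$ iterations if $M$ is positive semidefinite or Shiau's positivity condition holds. With capped steps the bound is $O(nL)$. For a sufficient matrix of handicap $\kappa$, the bounds are multiplied by $(1+4\kappa)^2$. For every $M$, under Shiau's rule for choosing the depth, $f(x^k)$ tends to the value of a Karush-Kuhn-Tucker point without any boundedness assumption.

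AMS (MOS) Classification: 65K05, 90C33

Key Words: Linear complementarity, Frank-Wolfe method, rate of convergence, potential function, sufficient matrices

## SIGNIFICANCE AND EXPLANATION

One of the oldest ways to solve a convex quadratic program is to alternate linear programs and line searches on its optimality system. The process is finite, but its usual analysis allows exponentially many rounds. This paper shows that polynomially many rounds suffice, whatever pivot rule is used for the linear programs. The number of pivots within a round is not bounded here.

## 1. INTRODUCTION

Given a real $n\times n$ matrix $M$ and a vector $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

Shiau [16] attacks it through the quadratic program

$$\min\ f(x):=x^T(Mx+q)\quad\text{subject to}\quad x\ge0,\quad Mx+q\ge0. \tag{1.2}$$

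From a feasible $x^k$, his scheme searches toward any feasible $y^k$ satisfying the *cut of depth* $\theta_k>0$,

$$\nabla f(x^k)^T(y^k-x^k)+\theta_kf(x^k)\le0. \tag{1.3}$$

His main theorem [16, Thm. 3.5] assumes that $\{y^k\}$ is bounded. It states that $f(x^k)\to0$ if $\theta_k$ does not tend to zero, and that under a suitable rule for $\theta_k$ all accumulation points are Karush-Kuhn-Tucker (KKT) points of (1.2). He deduces that a version with vertices as search points, LCP-ILP, is finite for positive semidefinite matrices, P-matrices and quasi-diagonally dominant matrices, and under Condition (A) below. No rate is given.

We strengthen these results in three ways.

1. For depths at least $\theta$, we find the worst-case rate of the scheme up to constants in the exponent. When the values $f(y^k)$ are bounded, it is $\exp(-\Theta(\theta\sqrt{k/n}))$ with exact line search and $\exp(-\Theta(\theta^2k/n))$ with steps capped at $1/2$ (Theorems 3.2 and 3.3).
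2. Under Shiau's rule for the depth, convergence of $f(x^k)$ to a KKT value needs no boundedness. If the limit is zero, the rates above eventually apply with a depth that does not depend on $M$ or $q$ (Theorem 3.6).
3. For positive semidefinite $M$, and under Condition (A), finite termination of LCP-ILP becomes termination in polynomially many iterations. For sufficient matrices the bound is also polynomial in the handicap (Corollary 4.4).

The scheme is a Frank-Wolfe method. For the optimality system of a convex quadratic program, LCP-ILP is essentially the finite algorithm of Frank and Wolfe [5]. The general rate for such methods on compact sets is $O(1/k)$ for convex objectives, and this cannot be much improved in general [1]. The same rate was recently proved for star-convex and quasar-convex objectives [3, 14]. For nonconvex objectives, the best stationarity gap among $k$ iterates is $O(1/\sqrt k)$ [9]. The standard linear rates on polytopes require an interior minimizer or a different iteration, such as away steps, and their constants depend on the geometry of the polytope [6, 7, 10]. These results give termination bounds that can be exponential in the input length. We know of no earlier polynomial bound for LCP-ILP or for the algorithm of [5].

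Cottle, Pang and Venkateswaran [2] identified the matrices for which KKT points of (1.2) always solve (1.1): these are the row sufficient matrices. Interior point methods solve sufficient problems in time polynomial in the input length and the handicap [8], and Ma, Végh and Vladu [13] recently reduced the dependence on the handicap to a square root. We do not improve those running times. We borrow from that literature the logarithmic potential of Tanabe [17] and Todd and Ye [18]. The new observation is that Shiau's line search controls this potential, although the method never evaluates it.

We use the following notation. Put $s(x):=Mx+q$. The *feasible region* $X:=\{x\mid x\ge0,\ s(x)\ge0\}$ is assumed nonempty throughout. For $x,y\in X$ let

$$b(x,y):=x^Ts(y)+y^Ts(x)\ge0 .$$

Direct expansion gives

$$\nabla f(x)^T(x-y)=2f(x)-b(x,y). \tag{1.4}$$

Hence the *gap* $g(x):=\max_{y\in X}\nabla f(x)^T(x-y)$ is attained, and $0\le g(x)\le2f(x)$. A feasible $x$ is a KKT point iff $g(x)=0$, and we then call $f(x)$ a *KKT value*. A cut of depth $\theta$ at $x$ can be satisfied iff $g(x)\ge\theta f(x)$.

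**Condition (A)** [16]. Some solution $\bar x$ of (1.1) satisfies $(x-\bar x)^TM(x-\bar x)\ge0$ for every $x\in X$.

The matrix $M$ is *row sufficient* if $z_j(M^Tz)_j\le0$ for all $j$ forces all these products to vanish. It is *sufficient* if both $M$ and $M^T$ are row sufficient. A matrix $A$ belongs to $P_*(\kappa)$ if

$$z^TAz+4\kappa\sum_j\max\{0,z_j(Az)_j\}\ge0\qquad\text{for all }z.$$

The least such $\kappa\ge0$ is its *handicap*. A matrix has finite handicap iff it is sufficient [19], and it then has the same handicap as its transpose [20]. P-matrices are sufficient. Positive semidefinite matrices, symmetric or not, have handicap zero. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

## 2. THE BASIC IDEA

A long step reduces $f$ substantially. A step can be short only if $f(y)$ is large compared with $f(x)$. We show that a short step must then enlarge one of the products $x_js_j(x)$ by a definite factor. The products are bounded, so short steps cannot occur too often.

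Throughout this section $x,y\in X$ and

$$d:=\nabla f(x)^T(x-y)\ge\theta f(x)>0,\qquad 0<\theta\le1.$$

Let $\hat t$ minimize $f$ on the segment $x+\lambda(y-x)$, $0\le\lambda\le1$. Let $t\in[\hat t/2,\hat t]$ and $x^+:=x+t(y-x)$. The first lemma is the usual line search estimate; compare [16, Lemma A.1].

**2.1 Lemma.** We have

$$f(x^+)\le f(x)-\frac{td}2\qquad\text{and}\qquad t\ge\frac d{4f(y)+2d}.$$

*Proof.* Along the segment,

$$f(x+\lambda(y-x))=f(x)-d\lambda+\gamma\lambda^2,\qquad\gamma=f(y)-f(x)+d. \tag{2.1}$$

By (1.4), $d\le2f(x)$, so $\gamma\le f(y)+d/2$. Now $\hat t=d/(2\gamma)$ if $2\gamma>d$, and $\hat t=1$ otherwise. In either case $\gamma t\le d/2$ and $\hat t\ge d/(2f(y)+d)$. □

Define

$$h_j(x):=\sqrt{x_js_j(x)},\qquad\text{so that}\qquad f(x)=\sum_jh_j(x)^2.$$

Each $h_j$ is concave on $X$, being the geometric mean of two nonnegative affine functions. In particular,

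$$h_j(x^+)\ge(1-t)h_j(x)\qquad\text{for all }j. \tag{2.2}$$

**2.2 Lemma.** If $t\le1/4$, then $f(y)>0$, and some index $j$ satisfies

$$\frac{h_j(x^+)}{1-t}\ \ge\ h_j(x)+\frac\theta{34}\left(h_j(x)+\frac{f(x)}{\sqrt{nf(y)}}\right). \tag{2.3}$$

*Proof.* Lemma 2.1 gives $4tf(y)\ge(1-2t)d\ge d/2$. Thus

$$tf(y)\ge\theta f(x)/8>0. \tag{2.4}$$

Put

$$p_j:=x_js_j(x),\qquad c_j:=x_js_j(y)+y_js_j(x),\qquad r_j:=y_js_j(y).$$

These numbers are nonnegative, and $c_j^2\ge4p_jr_j$. Moreover $\sum_jr_j=f(y)$ and $\sum_jc_j=b(x,y)\le2f(x)$. By (2.4),

$$\sum_jtr_j\ \ge\ \frac\theta{32}\sum_j\left(c_j+\frac{2f(x)}n\right).$$

We may therefore fix $j$ with

$$tr_j\ge\frac\theta{32}\left(c_j+\frac{2f(x)}n\right). \tag{2.5}$$

Let $R$ be the left side of (2.3), and let $\tau:=t/(1-t)\ge t$. Then

$$R^2=p_j+\tau c_j+\tau^2r_j\ge p_j+tc_j+t^2r_j.$$

We bound $R$ from below in two ways.

First, (2.5) gives $tc_j^2\ge4p_jtr_j\ge\theta p_jc_j/8$. Hence $tc_j\ge\theta p_j/8$ when $c_j>0$. When $c_j=0$, the same inequality holds, because $r_j>0$ forces $p_j=0$. Therefore

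$$R\ge\sqrt{1+\theta/8}\ h_j(x)\ge(1+\theta/17)\,h_j(x).$$

Second, $R\ge\sqrt{p_j}+t\sqrt{r_j}$. By (2.5) and (2.4),

$$t^2r_j\ge\frac{t\,\theta f(x)}{16n}\ge\frac{\theta^2f(x)^2}{128\,nf(y)}.$$

Therefore

$$R\ge h_j(x)+\frac\theta{17}\,\frac{f(x)}{\sqrt{nf(y)}}.$$

The average of the two bounds is (2.3). □

**2.3 Lemma.** Let $t\le1/2$. The inequality

$$\Phi(x^+)\ge\Phi(x)+\frac\theta{35}-2nt \tag{2.6}$$

holds in each of the following cases.

(i) $\Phi=\sum_j\log(1+h_j/\eta)$, where $\eta>0$ and $\eta\sqrt{nf(y)}\le f(x)$.

(ii) $\Phi=\sum_{j\in J}\log h_j$, where $J=\{j\mid h_j(x)>0\}=\{j\mid h_j(x^+)>0\}$.

*Proof.* By (2.2), each term of $\Phi$ changes by at least $\log(1-t)\ge-3t/2$. If $t>1/4$, this proves (2.6), since $\theta/35\le nt/2$.

Suppose $t\le1/4$, and take $j$ from Lemma 2.2. In case (i),

$$h_j(x^+)+\eta\ge(1-t)(1+\theta/34)(h_j(x)+\eta).$$

In case (ii), (2.3) shows that $j\in J$, and the same inequality holds with $\eta=0$. In both cases one term gains a further $\log(1+\theta/34)\ge\theta/35$. □

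## 3. THE ITERATIVE SCHEME

**3.1 The Scheme.**

(0) *Initialization.* Choose $x^0\in X$.

(1) *Iteration.* If $g(x^k)=0$, stop. Otherwise choose $\theta_k\in(0,1]$ and $y^k\in X$ satisfying (1.3). Let $\hat t_k$ be the exact line search step on $[0,1]$. Choose $t_k\in[\hat t_k/2,\hat t_k]$ and set $x^{k+1}:=x^k+t_k(y^k-x^k)$. □

Shiau's scheme is the case $t_k=\hat t_k$. Requiring $\theta_k\le1$ loses nothing, since a deeper cut implies the cut of depth one. We call the steps *capped* if $t_k\le1/2$ for all $k$, as with $t_k=\min\{\hat t_k,1/2\}$.

**3.2 Theorem.** Let $M$ be arbitrary and $0<\theta\le1$.

(i) Suppose the scheme does not stop and $\theta_k\ge\theta$ for all $k$. Then $f(x^k)\downarrow0$. If the steps are capped, then

$$f(x^k)=O\!\left(\exp\left(-\frac{\theta^2k}{140\,n}\right)\right),$$

where the implied constant depends on the run. No bound on $\{y^k\}$ is needed.

(ii) Suppose $f(x^0)\le F$, and suppose $\theta_k\ge\theta$ and $f(y^k)\le F$ for $0\le k<N$. Then

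$$f(x^N)\le F\exp\left(1-\theta\sqrt{\frac N{175\,n}}\right). \tag{3.1}$$

If the steps are capped, then

$$f(x^N)\le F\exp\left(1-\frac{\theta^2N}{175\,n}\right). \tag{3.2}$$

*Proof.* See Appendix. □

Both exponents have the right dependence on $N$, $n$ and $\theta$, even for the simplest problem.

**3.3 Theorem.** Let $M=I$, $q=0$ and $0<\theta\le1$. Take $\theta_k=\theta$ for all $k$.

(i) Let $n\ge8$. For every feasible $x^0\ne0$ and every admissible stepsize rule, the $y^k$ can be chosen so that, for all $k$,

$$f(y^k)\le nf(x^0)/4\qquad\text{and}\qquad f(x^k)\ge f(x^0)\exp(-3\theta^2k/n).$$

(ii) Let $n\ge2$ and $t_k=\hat t_k$. There are $x^0\ne0$ and search points such that, for all $k$,

$$f(y^k)\le1\qquad\text{and}\qquad f(x^k)\ge\tfrac12f(x^0)\exp\left(-23\,\theta\sqrt{k/n}\right).$$

*Proof.* See Appendix. □

So in the worst case exact line search is slower than capped line search. A full step can erase the growth of the products that the short steps have built up.

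We next ask how deep the cuts can be. Let $Z$ be the polyhedron of all $\xi=(x,s,u,v)\ge0$ in $\mathbb R^{4n}$ with

$$s=Mx+q,\qquad v=s+M^T(x-u).$$

For $\xi,\xi'\in Z$ put

$$H(\xi,\xi'):=x^Tv'+s^Tu'\ge0.$$

Here $v=\nabla f(x)-M^Tu$ and $H(\xi,\xi)=\nabla f(x)^Tx+q^Tu$. Duality for the linear program $\min_{y\in X}\nabla f(x)^Ty$ therefore gives

$$g(x)=\min\{H(\xi,\xi)\mid\xi\in Z\text{ has first component }x\}. \tag{3.3}$$

Part (i) of the next lemma is [16, Lemma 2.1]. Part (ii) is a quantitative form of the argument in [2].

**3.4 Lemma.** Let $x\in X$.

(i) Under Condition (A), $g(x)\ge f(x)$.

(ii) If $M$ is sufficient with handicap $\kappa$, then $g(x)\ge f(x)/(1+4\kappa)$.

*Proof.* For (i), expand $f(\bar x)=0$ about $x$. This gives

$$\nabla f(x)^T(x-\bar x)=f(x)+(x-\bar x)^TM(x-\bar x)\ge f(x).$$

For (ii), let $\xi$ attain (3.3) and put $z:=x-u$. Then $M^Tz=v-s$, so

$$z_j(M^Tz)_j=(x_jv_j+s_ju_j)-x_js_j-u_jv_j.$$

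The positive products sum to at most $g(x)$. All the products together sum to at most $g(x)-f(x)$. Since $M^T\in P_*(\kappa)$, we get $g(x)-f(x)+4\kappa g(x)\ge0$. □

For an arbitrary matrix, a small gap still controls the objective. Finiteness of the set of KKT values is known, as are local inequalities of this kind with constants depending on the data [11, 12]. We need a version with an absolute constant that holds on all of $X$, bounded or not.

**3.5 Lemma.** There are finitely many KKT values. There is $g_0>0$, depending on $M$ and $q$, such that every $x\in X$ with $g(x)<g_0$ satisfies

$$|f(x)-f(x')|\le\tfrac32\,g(x)$$

for some KKT point $x'$.

*Proof.* For $\xi,\xi'\in Z$, substitute $v'=s'+M^T(x'-u')$ and $Mx=s-q$ into $H$. This gives

$$H(\xi,\xi')=b(x,x')-q^T(x'-u').$$

Since $b$ is symmetric and $b(x,x)=2f(x)$, it follows that

$$2f(x)-2f(x')=H(\xi,\xi)-H(\xi',\xi')+H(\xi,\xi')-H(\xi',\xi). \tag{3.4}$$

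By (3.3), each KKT point extends to some $\xi\in Z$ with $H(\xi,\xi)=0$. If two such extensions have the same support, all four terms on the right of (3.4) vanish. There are finitely many supports, so there are finitely many KKT values.

The polyhedron $Z$ is nonempty and lies in the nonnegative orthant. Let $\xi^1,\dots,\xi^m$ be its vertices. Let $\mu$ be the least positive number among the $H(\xi^i,\xi^l)$, with $\mu:=1$ if there is none. Set $g_0:=\mu/(4m^2)$.

Suppose $g(x)<g_0$, and let $\xi$ attain (3.3). Write

$$\xi=\sum_i\lambda_i\xi^i+\rho,$$

where the $\lambda_i$ are convex weights and $\rho\ge0$ is a recession direction. The set $B:=\{i\mid\lambda_i\ge1/(2m)\}$ has total weight $\sigma\ge1/2$. Hence

$$\xi':=\frac1\sigma\sum_{i\in B}\lambda_i\xi^i\in Z,\qquad0\le\xi'\le2\xi.$$

For $i,l\in B$ we have $\xi^i,\xi^l\le2m\xi$. Thus $H(\xi^i,\xi^l)\le4m^2g(x)<\mu$, which forces $H(\xi^i,\xi^l)=0$. By bilinearity $H(\xi',\xi')=0$, so the first component $x'$ of $\xi'$ is a KKT point.

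Finally, $H(\xi,\xi')$ and $H(\xi',\xi)$ both lie in $[0,2g(x)]$. So (3.4) yields

$$-g(x)\le2f(x)-2f(x')\le3g(x).\qquad\square$$

The rule in [16, Thm. 3.5(iii)] requires that either $\theta_k\ge\delta$, or no feasible point satisfies the cut of depth $2\theta_k$. With $0<\delta\le1$, it implies

$$\theta_k\ge\min\left\{\delta,\ \frac{g(x^k)}{2f(x^k)}\right\}. \tag{3.5}$$

**3.6 Theorem.** Let $M$ be arbitrary. Suppose the scheme does not stop and (3.5) holds for all $k$, with $0<\delta\le1$. Let $f^*:=\lim f(x^k)$.

(i) $f^*$ is a KKT value. No bound on $\{y^k\}$ is needed.

(ii) If $f^*=0$, there is $K$ such that $\theta_k\ge\min\{\delta,1/3\}$ for all $k\ge K$. Thus Theorem 3.2 applies to the run started at $x^K$, with $\theta=\min\{\delta,1/3\}$.

(iii) If $f(x^0)\le F$ and $f(y^k)\le F$ for all $k$, then $g(x^k)\to0$, every accumulation point of $\{x^k\}$ is a KKT point, and

$$\limsup_{k\to\infty}\ k\,(f(x^k)-f^*)\le144F/\delta^2.$$

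*Proof.* See Appendix. □

**3.7 Corollary.** Suppose every KKT point of (1.2) solves (1.1), and let (3.5) hold. Then the scheme either stops at a solution, or $f(x^k)\to0$ and the distance from $x^k$ to the solution set is $O(\sqrt{f(x^k)})$. In the second case, if the steps are capped and $\delta\ge1/3$, then

$$f(x^k)=O\!\left(\exp(-k/(1260\,n))\right)$$

for any choice of search points. The implied constants depend on the data and the run.

*Proof.* The only KKT value is zero, so Theorems 3.6 and 3.2 give the assertions about $f(x^k)$.

The distance estimate is the standard local error bound [12, 15], whose proof we recall. Given $x\in X$, let $J:=\{j\mid x_j\le s_j(x)\}$ and consider the system

$$z\in X,\qquad z_j=0\quad(j\in J),\qquad s_j(z)=0\quad(j\notin J).$$

The point $x$ violates each equation by at most $\sqrt{f(x)}$. If the system is inconsistent, its least total violation over $X$ is the attained value of a linear program, and is therefore positive. There are finitely many sets $J$, so the system is consistent once $f(x)$ is small enough. Hoffman's bound [4] then gives the estimate. □

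The hypothesis on KKT points holds for row sufficient matrices [2], for quasi-diagonally dominant matrices [16, Cor. 3.6], and under Condition (A). It cannot be dropped, since the scheme stops at once when $x^0$ is a KKT point.

## 4. A SIMPLEX-BASED IMPLEMENTATION

We now take the search points to be vertices of $X$, as in [16, §4].

**4.1 The Method LCP-ILP.**

(0) *Initialization.* Find a vertex $x^0$ of $X$.

(1) *Iteration.* If $g(x^k)=0$, stop. Otherwise find a vertex $y^k$ that satisfies the cut of depth one or minimizes $\nabla f(x^k)^Ty$ over $X$. If $y^k$ solves (1.1), stop. Otherwise form $x^{k+1}$ as in Scheme 3.1. □

The vertex $y^k$ may be found by the simplex method, with any finite pivot rule, starting from the previous vertex. With $t_k=\hat t_k$ this is Shiau's method, because exact line search toward a solution reaches that solution. Each iteration satisfies (1.3) with

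$$\theta_k=\min\{1,\ g(x^k)/f(x^k)\}. \tag{4.1}$$

Assume that $x^0$ is not a solution. Let $U$ be the set of vertices that are not solutions, and put

$$f_{\min}:=\min_Uf,\qquad f_{\max}:=\max_Uf,\qquad\chi:=f_{\max}/f_{\min}.$$

Shiau showed that $f$ is bounded away from zero on $\operatorname{conv}(U)$ [16, Thm. 4.3]. Concavity gives an explicit bound.

**4.2 Lemma.** If $x\in\operatorname{conv}(U)$, then $f(x)\ge f_{\min}/n$.

*Proof.* The function $\sum_jh_j$ is concave and lies between $\sqrt f$ and $\sqrt{nf}$. It is at least $\sqrt{f_{\min}}$ on $U$, and hence on $\operatorname{conv}(U)$. □

**4.3 Theorem.** Let $M$ be arbitrary and $0<\theta\le1$. Suppose LCP-ILP produces $x^1,\dots,x^N$, and $g(x^k)\ge\theta f(x^k)$ for $0\le k<N$. Then

$$N\le175\,n\,\theta^{-2}\,(1+\log(n\chi))^2.$$

If the steps are capped, then

$$N\le175\,n\,\theta^{-2}\,(1+\log(n\chi)).$$

*Proof.* The points $x^0,y^0,\dots,y^{N-1}$ lie in $U$, so $x^N\in\operatorname{conv}(U)$. By Lemma 4.2, $f(x^N)\ge f_{\min}/n$. By (4.1), Theorem 3.2(ii) applies with $F=f_{\max}$. Comparing the lower and upper bounds on $f(x^N)$ gives the result. □

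**4.4 Corollary.** Let $M$ and $q$ be integral, with total binary length $L$, and let (1.1) be feasible.

(i) If $M$ is positive semidefinite or Condition (A) holds, LCP-ILP finds a vertex solution in $O(nL^2)$ iterations. With capped steps it needs $O(nL)$ iterations.

(ii) If $M$ is sufficient with handicap $\kappa$, and in particular if it is a P-matrix, the same statements hold with the bounds multiplied by $(1+4\kappa)^2$.

The implied constants are absolute, and the method does not need to know $\kappa$.

*Proof.* By Lemma 3.4, $g\ge\theta f$ on $X$, with $\theta=1$ in (i) and $\theta=1/(1+4\kappa)$ in (ii). Since $f>0$ on $\operatorname{conv}(U)$, no iterate is a KKT point. The method can therefore stop only at a vertex solution, and Theorem 4.3 bounds the number of earlier iterations.

Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $[M\ \ q]$. We may take $\log(n\Delta)=O(L)$. At a vertex $z$, Cramer's rule places every nonzero coordinate of $(z,s(z))$ in $[1/\Delta,\Delta]$. Hence $\Delta^{-2}\le f\le n\Delta^2$ on $U$, and $\log(n\chi)\le\log(n^2\Delta^4)=O(L)$. □

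**4.5 Remarks.**

(i) The classical $O(1/k)$ argument gives $f(x^k)\le16f_{\max}/(\theta^2k)$. Even with Lemma 4.2, this yields only $O(n\chi/\theta^2)$ iterations. Theorem 4.3 replaces $\chi$, which can be exponential in $L$, by $O(\log^2(2n\chi))$, or by $O(\log(2n\chi))$ with capped steps.

(ii) The bounds count linear programs, not pivots. The handicap of a P-matrix can be exponential in the input length, so Corollary 4.4 does not solve all P-matrix problems in polynomial time.

(iii) The examples in Theorem 3.3 use search points that are not vertices. We do not claim that Theorem 4.3 is sharp.

## APPENDIX

Write $f_k:=f(x^k)$, $g_k:=g(x^k)$ and $d_k:=\nabla f(x^k)^T(x^k-y^k)$. Whenever $\theta_k\ge\theta$, Lemma 2.1 gives

$$f_{k+1}\le(1-\theta t_k/2)f_k\le f_k\exp(-\theta t_k/2). \tag{A.1}$$

**Proof of Theorem 3.2.** (i) Since the scheme does not stop, $f_k>0$ for all $k$. If $t_k>1/2$ infinitely often, then $f_k\to0$ by (A.1).

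Otherwise $t_k\le1/2$ for all large $k$. By (2.2), the sets $\{j\mid h_j(x^k)>0\}$ are eventually nondecreasing. So there is $K$ such that, for $k\ge K$, they equal a fixed set $J$ and $t_k\le1/2$.

Let $\Phi:=\sum_{j\in J}\log h_j$. Since $h_j(x^k)\le\sqrt{f_0}$, there is a constant $C$ with $\Phi(x^k)-\Phi(x^K)\le C$ for all $k\ge K$. Summing Lemma 2.3(ii) and using (A.1), we obtain

$$\frac{(k-K)\theta}{35}\le C+2n\sum_{i=K}^{k-1}t_i\le C+\frac{4n}\theta\log\frac{f_K}{f_k}.$$

Thus $f_k=O(\exp(-\theta^2k/(140n)))$. This proves both assertions.

(ii) We may assume $\varepsilon:=f_N>0$. Put

$$\Lambda:=1+\log(F/\varepsilon)\ge1,\qquad\eta:=\frac\varepsilon{\sqrt{nF}},\qquad\Phi:=\sum_j\log(1+h_j/\eta).$$

For $k\le N$, concavity of the logarithm and the bound $\sum_jh_j(x^k)\le\sqrt{nF}$ give

$$0\le\Phi(x^k)\le n\log(1+F/\varepsilon)\le n\Lambda. \tag{A.2}$$

Let $m$ be the number of indices $k<N$ with $t_k>1/2$. By (A.1),

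$$\sum_{k<N}t_k\le\frac{2(\Lambda-1)}\theta,\qquad m\le\frac{4(\Lambda-1)}\theta. \tag{A.3}$$

If $t_k\le1/2$, Lemma 2.3(i) applies, because $\eta\sqrt{nf(y^k)}\le\varepsilon\le f_k$. If $t_k>1/2$, then (A.2) gives

$$\Phi(x^{k+1})-\Phi(x^k)\ge-n\Lambda\ge\frac\theta{35}-2nt_k-n\Lambda.$$

Summing over $k<N$ and using (A.2) once more,

$$\frac{N\theta}{35}\le(m+1)n\Lambda+2n\sum_{k<N}t_k. \tag{A.4}$$

By (A.3) and $\theta\le1$, the right side is at most $(n/\theta)(4\Lambda^2+\Lambda-4)\le5n\Lambda^2/\theta$. Hence $N\le175n\Lambda^2/\theta^2$, which is (3.1).

For capped steps $m=0$, and the right side of (A.4) is at most $5n\Lambda/\theta$. Hence $N\le175n\Lambda/\theta^2$, which is (3.2). □

**Proof of Theorem 3.6.** The sequence $\{f_k\}$ is positive and strictly decreasing.

(i) We first show that $\liminf g_k=0$. If $f^*=0$, this follows from $g_k\le2f_k$. If $f^*>0$ and $\liminf g_k>0$, then (3.5) bounds $\theta_k$ away from zero. Theorem 3.2(i) then gives $f^*=0$, a contradiction.

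Apply Lemma 3.5 along a subsequence with $g_k\to0$. It shows that $f^*$ is a limit of KKT values. These form a finite set, so $f^*$ is one of them.

(ii) Here $g_k\to0$. For large $k$, Lemma 3.5 provides a KKT value within $\frac32g_k$ of $f_k$. These values tend to zero and belong to a finite set, so they are eventually zero. Then $f_k\le\frac32g_k$, and (3.5) gives $\theta_k\ge\min\{\delta,1/3\}$.

(iii) By (3.5) and $g_k\le2f_k$, we have $d_k\ge\delta g_k/2$. Also $d_k\le2F$, so Lemma 2.1 gives $t_k\ge d_k/(8F)$ and

$$f_k-f_{k+1}\ge\frac{d_k^2}{16F}\ge\frac{\delta^2g_k^2}{64F}. \tag{A.5}$$

Therefore $g_k\to0$. For each fixed $y\in X$ we have $\nabla f(x^k)^T(x^k-y)\le g_k$. Passing to the limit shows that every accumulation point is a KKT point.

Put $\varepsilon_k:=f_k-f^*>0$. As in (ii), Lemma 3.5 gives $\varepsilon_k\le\frac32g_k$ for large $k$. By (A.5),

$$\varepsilon_{k+1}\le\varepsilon_k-\frac{\delta^2\varepsilon_k^2}{144F},\qquad\text{so}\qquad\frac1{\varepsilon_{k+1}}\ge\frac1{\varepsilon_k}+\frac{\delta^2}{144F}.$$

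Summation completes the proof. □

**Proof of Theorem 3.3.** Here $X$ is the nonnegative orthant and $f(x)=|x|^2$. The cut reads

$$x^Ty\le(1-\theta/2)f(x),$$

and $\gamma=|y-x|^2$ in (2.1). Let $\mathbf e_j$ be the $j$-th unit vector.

(i) Fix a feasible $x\ne0$, and consider the convex set

$$Y:=\{y\ge0\mid x^Ty=(1-\theta/2)f(x)\}.$$

It contains $(1-\theta/2)x$, where $f$ is at most $f(x)$. It also contains a point where $f$ is at least $nf(x)/4$. Indeed, let $x_j$ be a smallest coordinate, so that $x_j^2\le f(x)/n$. If $x_j>0$, take the multiple of $\mathbf e_j$ that lies in $Y$. If $x_j=0$, then $Y$ is unbounded.

By continuity, some $y\in Y$ has $f(y)=nf(x)/4$. For this $y$,

$$d=\theta f(x),\qquad\gamma=(n/4-1+\theta)f(x)\ge nf(x)/8.$$

No step along $y-x$ decreases $f$ by more than $d^2/(4\gamma)\le2\theta^2f(x)/n$. Making this choice at every iteration gives

$$f_k\ge f_0(1-2\theta^2/n)^k\ge f_0\exp(-3\theta^2k/n).$$

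(ii) For $0<a<1$ put

$$T(a):=\left\lfloor\frac{\log(1/a)}{2\log(1+8\theta)}\right\rfloor.$$

Choose $0<a_0\le e^{-32}$ so small that $128\,n\,a\,T(a)\le1$ whenever $0<a\le a_0$. Let $x^0:=a_0\mathbf e_1$. The run is divided into rounds. Each round starts at a point $a\mathbf e_1$ with $0<a\le a_0$, and consists of $(n-1)T(a)$ short steps followed by one full step.

*The short steps.* For $0\le i<T(a)$ put

$$\beta_i:=a^2(1+8\theta)^i,\qquad\alpha_i:=\frac{a^2}{4\beta_i}.$$

Then $2a\le\sqrt a/4\le\alpha_i\le1/4$. For each $i$ in increasing order, and then for $j=2,\dots,n$, make one iteration from the current point $x$ with

$$y:=\lambda x+\alpha_i\mathbf e_j,\qquad\lambda:=1-\frac\theta2-\frac{\alpha_ix_j}{f(x)}.$$

We claim that before the iteration with labels $(i,j)$,

$$x_1\ge(1-\theta/4)a,\qquad a^2/2\le f(x)\le a^2,\qquad x_j\le\beta_i. \tag{A.6}$$

This is true at the start of the round. Suppose it has held so far. Then $\alpha_ix_j\le a^2/4\le f(x)/2$, so $0\le\lambda<1$. Hence $y$ is feasible, $|y|\le1$, and the cut holds with equality.

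Moreover $|y-x|\ge\alpha_i-a\ge\alpha_i/2$. The exact step therefore satisfies

$$t\le\frac{\theta f(x)}{2|y-x|^2}\le\frac{2\theta a^2}{\alpha_i^2}\le32\,\theta a.$$

Coordinate $j$ increases by at most $t\alpha_i\le8\theta\beta_i$, so it remains at most $(1+8\theta)\beta_i$. No other coordinate increases. Coordinate 1 is multiplied by at least $1-t$, and the short steps of the round have total length at most $32\theta a\,nT(a)\le\theta/4$.

Thus $x_1\ge(1-\theta/4)a$ persists, and $f(x)\ge x_1^2\ge a^2/2$. The upper bound on $f$ persists by descent. This proves (A.6), and shows that its first two conditions also hold after the last short step.

*The full step.* Take $y:=(1-\theta/2)x_1\mathbf e_1$. It satisfies the cut, and $|y|\le1$. Since $y^T(y-x)<0$, the exact step is $1$. The next round starts at $a'\mathbf e_1$, where

$$e^{-\theta}a\le(1-\theta/2)(1-\theta/4)a\le a'\le e^{-\theta/2}a.$$

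The first inequality holds on $[0,1]$ because $\theta+\log(1-\theta/2)+\log(1-\theta/4)$ is concave and nonnegative at both endpoints.

*Counting iterations.* Let round $r=0,1,\dots$ start at $a_r\mathbf e_1$. Then

$$a_0e^{-\theta r}\le a_r\le a_0e^{-\theta r/2},$$

and so

$$T(a_r)\ge\frac{32+\theta r/2}{16\theta}-1\ge\frac{r+1}{32}.$$

If iteration $k$ belongs to round $r$, summing over the earlier rounds gives $k\ge(n-1)r(r+1)/64\ge nr^2/128$. Consequently

$$f_k\ge\tfrac12a_r^2\ge\tfrac12f_0e^{-2\theta r}\ge\tfrac12f_0\exp\left(-23\,\theta\sqrt{k/n}\right).\qquad\square$$
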